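\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}

\title{Three Bilinear Scores Represent Every Continuous\\ Equivariant Hypergraph Diffusion Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hyperedge diffusion operator maps the features of the $K$ nodes in a hyperedge to $K$ messages in a permutation-equivariant way. Wang, Yang, Liu, Wang and Li proved that, for scalar features, every continuous operator of this kind is exactly a sum pooling followed by a decoder with $K$ inputs, evaluated once for each node of the hyperedge. For $d$-dimensional features, later encoders give decoders with about $2Kd$ inputs. We show that \emph{three} inputs suffice for all $K$ and $d$, if each input is an inner product between a fixed polynomial feature vector of the node and a continuous function of the pooled sum. The representation remains exact and covers all continuous equivariant operators. The number three is optimal for every $K\ge4$, already for gradients of convex potentials. For $K\ge6$ it remains optimal when the node features may be chosen for the operator. For H\"older operators, which include the proximal operators of all convex invariant potentials, a different feature vector makes a single inner product sufficient, with no decoder.
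\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning problems involve relations among more than two objects, and hypergraph diffusion is a standard way to use such relations~\citep{zhou2006,hein2013}. In each step of a diffusion, a hyperedge reads the features of its nodes and returns a separate message to each of them. If no node of the hyperedge plays a special role, this operation is permutation equivariant.

\citet{wang2023} used this fact to design the hypergraph neural network ED-HNN. Their main theorem writes the message to a node as a decoder applied to the feature of that node and to a sum pooled over the hyperedge. On a hyperedge of size $K$ with scalar features, the decoder is a general continuous function of $K$ variables. Later work has concentrated on the width of the pooled sum for $d$-dimensional features, which is now known to be of order $Kd$~\citep{dym2025,amir2023,syed2026}. In these results the decoder is still a general function of the whole sum.

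The decoder has a special place in a hypergraph network. The encoder runs once per node, and any processing of the sum runs once per hyperedge, but the decoder runs once per \emph{incidence}, that is, per pair $v\in e$. It is also the only place where the feature of the receiver meets the state of the hyperedge. We therefore ask how much nonlinear interaction between a node and a hyperedge an exact representation needs.

The answer does not depend on $K$ or $d$ once $K\ge4$. Call an inner product between a node vector and a hyperedge vector a \emph{score}. We prove that every continuous equivariant operator is exactly a continuous function of three scores (Theorem~\ref{thm:main}), and that two scores are not enough (Theorem~\ref{thm:lower}). This strengthens the theorem of \citet{wang2023} by giving a normal form for its decoder. Table~\ref{tab:compare} compares the statements. The pooled width is not reduced: it must be large enough to determine all $K$ features, which costs one more coordinate in the scalar case.

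Two further results follow from the method. A sum of seven univariate units applied to scores is also exact (Corollary~\ref{cor:seven}). For H\"older operators one score is exact by itself (Theorem~\ref{thm:holder}), so a hyperedge may send the same vector to all of its nodes.

\begin{table}[t]
\centering\small
\caption{Exact representations of all continuous equivariant operators, per output channel.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & Features & Pooled width & Inputs of the per-incidence nonlinearity\\
\midrule
\citet{wang2023} & $d=1$ & $K-1$ & $K$\\
\quad with the encoder of \citet{dym2025} & any $d$ & $2(K-1)d+1$ & $(2K-1)d+1$\\
\midrule
Theorem~\ref{thm:main} & $d=1$ & $K$ & $\mathbf{3}$\\
Theorem~\ref{thm:main} & any $d$ & $2Kd+1$ & $\mathbf{3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries: Diffusion Operators and Scores}\label{sec:prelim}

Fix $K\ge2$ and $d\ge1$. Let $\Omega=[0,1]^d$ and $[K]=\{1,\dots,K\}$, and write $Z=(z_1,\dots,z_K)\in\Omega^K$ for the features in a hyperedge. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm of a map, and $t_+=\max(t,0)$.

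\begin{definition}[Invariance and equivariance]
For a permutation $\pi$ of $[K]$, let $\pi Z=(z_{\pi(1)},\dots,z_{\pi(K)})$. A map $b$ on $\Omega^K$ is \emph{invariant} if $b(\pi Z)=b(Z)$ for all $\pi$ and $Z$. A map $\psi=(\psi_1,\dots,\psi_K)$ on $\Omega^K$ is \emph{equivariant} if $\psi_i(\pi Z)=\psi_{\pi(i)}(Z)$ for all $\pi$, $Z$ and $i$.
\end{definition}

The diffusion operators of an invariant hyperedge potential $g$ are its gradient and its proximal operator. Both are equivariant~\citep[Proposition 2]{wang2023}. We consider one output channel, so that $\psi:\Omega^K\to\R^K$. Several channels are treated one at a time. The result that we strengthen is the following.

\begin{known}[{\citealp[Theorem 1]{wang2023}}]
A map $\psi:[0,1]^K\to\R^K$ is continuous and equivariant if and only if $\psi_i(Z)=\rho\big(z_i,\sum_j\phi(z_j)\big)$ for some continuous $\phi:\R\to\R^{K-1}$ and $\rho:\R^K\to\R$.
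\end{known}

\begin{definition}[Separating encoder]
A continuous map $\phi:\Omega\to\R^M$ is \emph{separating} if $m(Z)=\sum_{j}\phi(z_j)$ determines $Z\in\Omega^K$ up to permutation.
\end{definition}

For $d=1$ the encoder $(z,z^2,\dots,z^K)$ is separating by Newton's identities. For every $d$ there are separating encoders with $M=2Kd+1$~\citep{dym2025,amir2023}.

\begin{definition}[Scores]
A \emph{node map} is a continuous map $a:\Omega\to\R^R$, for any finite $R$. A \emph{score} for $a$ is an equivariant map of the form $u_i(Z)=\langle a(z_i),b(Z)\rangle$, where $b$ is continuous and invariant. An \emph{$r$-score representation} of $\psi$ is an identity
\[
\psi_i(Z)=\rho\big(B(Z)\,a(z_i)\big)\qquad (Z\in\Omega^K,\ i\in[K]),
\]
where $B:\Omega^K\to\R^{r\times R}$ is continuous and invariant, and $\rho:\R^r\to\R$ is continuous.
\end{definition}

The feature $z_i$ and the coordinates of $m(Z)$ are scores for $a(z)=(1,z)$. Thus Theorem~A gives a $K$-score representation.

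\section{Equivariant Diffusion Operators from Three Scores}\label{sec:main}

We first explain in Sec.~\ref{sec:collide} why the difficulty lies at inputs with nearly equal features. In Sec.~\ref{sec:build} we state the representation and its optimality. Sec.~\ref{sec:conseq} gives consequences for message passing, and Sec.~\ref{sec:related} compares the results with earlier work. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Colliding Features in a Hyperedge}\label{sec:collide}

Let $d=1$ and $a(z)=(1,z,\dots,z^{K-1})$. For each fixed $Z$, Lagrange interpolation gives a vector $b(Z)$ with $\psi_i(Z)=\langle a(z_i),b(Z)\rangle$. This is not yet a score, because $b(Z)$ may blow up when two features approach each other. The blow-up disappears if the messages of colliding nodes approach each other fast enough, and this holds in every dimension.

\begin{proposition}\label{prop:interp}
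For every $D\ge1$ there is a polynomial map $a_D:\R^D\to\R^R$ with $R\le K^2D$, equal to $(1,z,\dots,z^{K-1})$ when $D=1$, that has the following property. Let $\zeta:\Omega\to\R^D$ be continuous. Let $u:\Omega^K\to\R^K$ be continuous and equivariant, and suppose that for some constant $C$,
\begin{equation}\label{eq:flat}
|u_i(Z)-u_j(Z)|\le C\,|\zeta(z_i)-\zeta(z_j)|^{K^2}\qquad\text{for all } Z,i,j .
\end{equation}
Then $u$ is a score for the node map $a_D\circ\zeta$.
\end{proposition}

A general operator is far from satisfying \eqref{eq:flat} with $\zeta$ the identity. We will encode each message by a few numbers that do satisfy it, and let the decoder undo the encoding.

\subsection{Building Operators from Three Scores}\label{sec:build}

\begin{theorem}\label{thm:main}
Let $\phi:\Omega\to\R^M$ be any separating encoder, and let $a=a_d:\Omega\to\R^R$ be the polynomial map of Proposition~\ref{prop:interp}. A map $\psi:\Omega^K\to\R^K$ is continuous and equivariant if and only if
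\begin{equation}\label{eq:main}
\psi_i(Z)=\rho\Big(B\Big(\sum_{j=1}^K\phi(z_j)\Big)\,a(z_i)\Big)\qquad (Z\in\Omega^K,\ i\in[K])
\end{equation}
for some continuous $B:\R^M\to\R^{3\times R}$ and $\rho:\R^3\to\R$. A single $\rho$ serves all members of a uniformly bounded, equicontinuous family of operators. If $K\le3$, the number $3$ can be replaced by $2$.
\end{theorem}

In \eqref{eq:main}, the maps $\phi$ and $a$ are evaluated once per node, and $B$ once per hyperedge. An incidence needs three inner products and one function of three variables. Within a bounded equicontinuous family, only $B$ depends on the operator, and $B$ does not see the receiver.

The main step in the proof is the following statement, which involves only the message values.

\begin{proposition}\label{prop:lift}
Let $\tau:[0,1]\to[0,\infty)$ be nondecreasing, with $\tau(t)>0$ for $t>0$. There are a continuous equivariant map $U:[0,1]^K\to([-1,1]^3)^K$ and a continuous $\rho:\R^3\to\R$ such that
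\[
\rho(U_i(Y))=y_i,\qquad |U_i(Y)-U_j(Y)|\le\tau(|y_i-y_j|)
\]
for all $Y=(y_1,\dots,y_K)\in[0,1]^K$ and all $i,j\in[K]$.
\end{proposition}

So any $K$ numbers can be given three-dimensional codes, each decodable without the others, such that close numbers receive codes as close as we prescribe. The values may form clusters within clusters, to a depth of $K-1$, and the codes must vary continuously as the clusters split and merge. Our construction uses two coordinates to confine $y_i$ to a nowhere dense set. The third coordinate then locates $y_i$ inside that set.

\begin{theorem}\label{thm:lower}
The number of scores in Theorem~\ref{thm:main} is optimal for all $K\ge2$ and $d\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item For every node map $a$ there is a convex, continuously differentiable, invariant potential such that the first channel of its gradient has no $1$-score representation with node map $a$. If $K\ge4$, it has no $2$-score representation with node map $a$.
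\item If $K\ge6$, there is a continuous equivariant operator that has no $2$-score representation with any node map.
\end{enumerate}
\end{theorem}

\textbf{Remark on the role of the inner products.} Formula \eqref{eq:main} differs from Theorem~A in two ways: the pooled sum is processed on the hyperedge, and it is multiplied with a node vector. The first change alone cannot give a bounded number of inputs.

\begin{proposition}\label{prop:concat}
There is a polynomial equivariant map $\psi:[0,1]^K\to\R^K$ with the following property. If $\psi_i(Z)=\rho(z_i,b(Z))$ for all $Z$ and $i$, where $b:[0,1]^K\to\R^n$ is continuous and $\rho$ is arbitrary, then $n\ge\lfloor K/2\rfloor$.
\end{proposition}

\subsection{Consequences for Shallow Decoders and Invariant Messages}\label{sec:conseq}

The function of three variables can be replaced by one hidden layer of constant width.

\begin{corollary}\label{cor:seven}
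Let $\phi$ and $a$ be as in Theorem~\ref{thm:main}. For every continuous equivariant $\psi$ there are continuous maps $\sigma:\R\to\R$ and $b_1,\dots,b_7:\R^M\to\R^R$ such that
\[
\psi_i(Z)=\sum_{q=1}^7\sigma\big(\langle a(z_i),\,b_q(m(Z))\rangle\big).
\]
\end{corollary}

If the operator is H\"older continuous, a non-polynomial node map removes the decoder altogether.

\begin{theorem}\label{thm:holder}
Let $0<\alpha\le1$ and let $\phi$ be a separating encoder. There is a node map $a:\Omega\to\R^R$ with $R\le10K^4d/\alpha$ such that every $\alpha$-H\"older equivariant map $\psi:\Omega^K\to\R^K$ satisfies $\psi_i(Z)=\langle a(z_i),b(m(Z))\rangle$ for some continuous $b:\R^M\to\R^R$.
\end{theorem}

The proximal operator of a closed proper convex function is $1$-Lipschitz~\citep{parikh2014}. Hence one node map serves the proximal operators of all such invariant potentials. Consider a $K$-uniform hypergraph with node features $h_v\in\Omega$, and let $H_e$ collect the features in the hyperedge $e$. By linearity, the total message received by $v$ is
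\begin{equation}\label{eq:invariant}
\sum_{e\ni v}\psi_v(H_e)=\Big\langle a(h_v),\ \sum_{e\ni v}b(m(H_e))\Big\rangle .
\end{equation}
On the right, each hyperedge sends one invariant vector to all its nodes, as in UniGNN~\citep{huang2021} and AllSet~\citep{chien2022}, and $h_v$ enters only after aggregation. \citet[Sec.~3.4]{wang2023} suggested that such a jump-link design may need a message dimension as large as the neighborhood of $v$. Equation \eqref{eq:invariant} shows that for H\"older operators the dimension can be bounded independently of the degree. Theorem~\ref{thm:lower}(b) shows that Theorem~\ref{thm:holder} does not extend to all continuous operators.

\subsection{Related Works: Previous Representations of Equivariant Operators}\label{sec:related}

Sum decompositions go back to \citet{zaheer2017}. \citet{sannai2019} and \citet{wang2023} gave equivariant versions. For invariant functions of scalars, the optimal pooled width is $K$~\citep{wagstaff2022}. For vectors, \citet{dym2025} and \citet{amir2023} obtained the width $2Kd+1$, and \citet{wang2024} gave explicit encoders of polynomial width that also cover the equivariant case. \citet{syed2026} proved the lower bound $d(K-1)$ for invariant functions. Theorem~\ref{thm:main} accepts any separating encoder, so it inherits any improvement in the width of such encoders.

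Closest in form is Theorem 2 of \citet{segol2020}. It writes every equivariant \emph{polynomial} as a single score, with the $\binom{K+d}{d}$ monomials of degree at most $K$ as node map. This gives approximation of continuous operators, and \citet{yarotsky2022} has a similar approximation result for compact groups. Theorem~\ref{thm:lower} shows that the bilinear form cannot be made exact for all continuous operators, and Theorem~\ref{thm:main} gives the least number of scores that makes it exact. For antisymmetric functions, \citet{chen2023} also reach exactness by applying an outer continuous function. Their inner functions are fixed, and their number grows with $K$ and $d$.

Corollary~\ref{cor:seven} has the shape of the superposition theorem of \citet{kolmogorov1957}. With inner functions fixed in advance, such superpositions on an $n$-cube, $n\ge2$, need $2n+1$ terms~\citep{sternfeld1985}, which here means $2Kd+1$. Seven terms are possible because the invariant vectors $b_q$ depend on the operator.

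Several tools in our proofs are borrowed. Lemma~\ref{lem:anchor} is a quantitative form of the anchors of \citet{wang2024}, proved by a dimension count as in \citet{dym2025}. The decomposition into level sets is the one behind the extension of \citet{lovasz1983}. The complementary plateaus in Lemma~\ref{lem:plane} are in the spirit of \citet{kolmogorov1957} and \citet{ostrand1965}, and deformations that sweep out no area are known as thin homotopies~\citep{barrett1991}. The curve in the proof of Theorem~\ref{thm:holder} is a snowflake embedding in the sense of \citet{assouad1983}. Lemma~\ref{lem:calm} is an elementary case of the principle of \citet{ekeland1974}.

\section{Conclusion}

Every continuous equivariant hyperedge operator is an exact function of three bilinear scores, and three is the least possible number for hyperedges with at least four nodes. These are representation results. The maps $B$ and $\rho$ are only continuous, and we make no claim about the cost of learning them. We have not minimized the size of the node map. We also do not know whether output channels can share scores, whether Theorem~\ref{thm:lower}(b) holds for $K=4,5$, or whether a bounded number of scores is compatible with the pooled width $K-1$ of Theorem~A.

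\appendix

\section{Deferred Proofs}\label{app:proofs}

We use two standard facts throughout.

\emph{Factorization.} Let $F$ and $G$ be continuous maps from a compact metric space to $\R^n$ and $\R^k$. If $G$ is constant on each fiber of $F$, then $G=H\circ F$ for a continuous $H:\R^n\to\R^k$. Indeed, $F$ is a quotient map onto its compact image, and the induced map extends by Tietze's theorem. In particular, if $\phi$ is separating, every continuous invariant map on $\Omega^K$ is a continuous function of $m(Z)$.

\emph{Moduli.} By a \emph{modulus} we mean an increasing homeomorphism of $[0,\infty)$. A uniformly bounded, equicontinuous family of maps on a compact metric space has a common modulus of continuity of this kind. To see this, replace the least common modulus $\omega_0$ by $t+\int_1^2\omega_0(st)\,ds$.

\subsection{Proof of Proposition~\ref{prop:interp}}

We first reduce to one-dimensional projections.

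\begin{lemma}\label{lem:anchor}
There are $Q\le KD$ vectors $w_1,\dots,w_Q\in\R^D$ and a constant $c>0$ such that, for all $x_1,\dots,x_K\in\R^D$, some $q\in[Q]$ satisfies
\[
|\langle w_q,x_i-x_j\rangle|\ge c\,|x_i-x_j|\qquad\text{for all }i,j.
\]
For $D=1$ one can take $Q=1$ and $w_1=1$.
\end{lemma}

\begin{proof}
The case $D=1$ is clear. In general let $Q=KD$. We use the following properties of semialgebraic sets~\citep{bcr1998}: closures and semialgebraic images do not increase dimension, and the dimension of a set is at most that of a projection plus the largest dimension of a fiber.

Let $E$ be the closure of the set of tuples $\big((x_i-x_j)/|x_i-x_j|\big)_{i<j}$, taken over configurations of distinct points. It is compact and semialgebraic. We may translate so that $x_K=0$, so $\dim E\le(K-1)D$. Consider the set of $(\nu,w_1,\dots,w_Q)\in E\times\R^{QD}$ in which each $w_q$ is orthogonal to some $\nu_{ij}$. Its dimension is at most $(K-1)D+Q(D-1)<QD$. Choose $(w_1,\dots,w_Q)$ outside its projection to $\R^{QD}$.

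The continuous function $\max_q\min_{i<j}|\langle w_q,\nu_{ij}\rangle|$ is then positive on $E$, and we let $c$ be its minimum. This proves the claim for distinct points. The configurations satisfying the claim form a closed set, so it holds for all configurations.
\end{proof}

Let $a_D(x)$ consist of the constant $1$, as its first coordinate, and the powers $\langle w_q,x\rangle^k$ for $q\in[Q]$ and $1\le k\le K-1$. Then $R=1+Q(K-1)\le K^2D$. Write $x_i=\zeta(z_i)$.

\emph{Indicators.} Fix a set $S$ with $\emptyset\ne S\subsetneq[K]$, and put
\[
s_S(Z)=\min_{i\in S,\,j\notin S}|x_i-x_j|,\qquad n_S=|S|\,(K-|S|)<K^2 .
\]
For $t\in\R^K$, the polynomials $P_1(T)=\prod_{i\in S}(T-t_i)$ and $P_2(T)=\prod_{j\notin S}(T-t_j)$ have resultant $\Delta=\prod_{i\in S,\,j\notin S}(t_i-t_j)$. Cramer's rule for the Sylvester matrix gives $A_1P_1+A_2P_2=\Delta$, where $\deg A_2<|S|$ and the coefficients of $A_1$ and $A_2$ are polynomials in $t$. So $A_2P_2$ has degree at most $K-1$, and its value at $t_i$ is $\Delta\,\ind[i\in S]$.

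Taking $t_i=\langle w_q,x_i\rangle$, we obtain continuous, hence bounded, maps $\Delta_q:\Omega^K\to\R$ and $\ell_q:\Omega^K\to\R^R$ with
\[
\langle a_D(x_i),\ell_q(Z)\rangle=\Delta_q(Z)\,\ind[i\in S].
\]
Lemma~\ref{lem:anchor} gives $\max_q|\Delta_q|\ge(c\,s_S)^{n_S}$. On the open set $\{s_S>0\}$ we may therefore define the continuous map $\beta_S=\sum_q\Delta_q\ell_q\big/\sum_q\Delta_q^2$. It satisfies
\[
\langle a_D(x_i),\beta_S\rangle=\ind[i\in S],\qquad |\beta_S|\le C'\,s_S^{-n_S},
\]
where the bound follows from the Cauchy--Schwarz inequality.

\emph{Level sets.} Put $\lambda_S=(\min_{i\in S}u_i-\max_{j\notin S}u_j)_+$. This is positive exactly when $S$ is an upper level set of $(u_1,\dots,u_K)$, and it then equals the gap below that set. Hence
\[
u_i=\min_ju_j+\sum_S\lambda_S\,\ind[i\in S].
\]
By \eqref{eq:flat} we have $\lambda_S\le C s_S^{K^2}$. Since $n_S<K^2$, the product $\lambda_S\beta_S$ extends continuously by zero to $\{s_S=0\}$, where $\lambda_S$ also vanishes. So
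\[
b^0=(\min_ju_j)\,(1,0,\dots,0)+\sum_S\lambda_S\beta_S
\]
is continuous on $\Omega^K$, and $\langle a_D(x_i),b^0(Z)\rangle=u_i(Z)$ for all $i$.

Since $u$ is equivariant, $b^0(\pi Z)$ satisfies the same $K$ equations for every permutation $\pi$. The average $b(Z)=\frac1{K!}\sum_\pi b^0(\pi Z)$ is the required invariant map.\qed

\subsection{Proof of Proposition~\ref{prop:lift}}

Let $\X=[0,1]^K\times[K]$, and define $y:\X\to[0,1]$ by $y(Y,i)=y_i$. We regard an equivariant map $f$ on $[0,1]^K$ as a map on $\X$, by $f(Y,i)=f_i(Y)$. If $y_i=y_j$, equivariance gives $f_i(Y)=f_j(Y)$, so the estimates below need to be checked only when $y_i\ne y_j$.

Call $f$ \emph{$\epsilon$-coherent} if it is continuous and equivariant, and $f_i(Y)=f_j(Y)$ whenever $|y_i-y_j|\le\epsilon$. A continuous function of finitely many $\epsilon$-coherent maps is $\epsilon$-coherent. Call $f$ \emph{thin} if its image lies in a finite union of segments. For a compact interval $I$, let $\theta_I:\R\to[0,1]$ be the continuous function that equals $0$ to the left of the middle third of $I$, equals $1$ to the right of it, and is affine on it.

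\begin{lemma}\label{lem:round}
For every $\epsilon>0$ there is an $\epsilon$-coherent map $\bar y:\X\to\R$ with $\|\bar y-y\|\le K\epsilon$.
\end{lemma}

\begin{proof}
Sort the entries as $y_{(1)}\le\dots\le y_{(K)}$, and give the entry of rank $k$ the value
\[
y_{(1)}+\sum_{l<k}\big(y_{(l+1)}-y_{(l)}-\epsilon\big)_+ .
\]
Entries within $\epsilon$ of each other receive the same value. In particular, the order chosen among tied entries does not matter, and the map is equivariant. It is continuous on each of the finitely many closed regions with a fixed order, hence continuous. Each gap is shortened by at most $\epsilon$, which gives the bound.
\end{proof}

The next lemma supplies the first two coordinates of the code.

\begin{lemma}\label{lem:plane}
There is a continuous equivariant map $p:\X\to\R^2$ such that
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $|p_i(Y)-p_j(Y)|\le\tau(|y_i-y_j|)$ for all $Y,i,j$;
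\item for every $q\in\R^2$, the set $y(p^{-1}(q))$ contains no interval of positive length.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell_n=7^{-n}$ and $\epsilon_n=\ell_n/(12K)$. Choose numbers $\delta_n>0$ with
\[
\delta_{n+1}\le\delta_n/2,\qquad 18\,\delta_n\le\tau(\epsilon_{n+1})\qquad(n\ge0).
\]
The intervals $[k\ell_n,(k+1)\ell_n]$ with $0\le k<7^n$ are the \emph{cells of level $n$}. A cell $J$ has seven children $J_1,\dots,J_7$, listed from left to right. To each cell $J$ of level $n$ we attach two maps $f_J^-,f_J^+:\X\to\R^2$ with the following properties.
\begin{enumerate}[label=(\Alph*),leftmargin=8mm]
\item The joint map $(f_J^-,f_J^+):\X\to\R^4$ is $\epsilon_n$-coherent and thin.
\item $\|f_J^+-f_J^-\|\le\delta_n$.
\item If $J'$ is the next cell of level $n$ to the right of $J$, then $f_J^+=f_{J'}^-$ on $\{|y-\max J|\le\ell_n/4\}$.
\item $f_{J_1}^-=f_J^-$ and $f_{J_7}^+=f_J^+$, and $\|f_{J_k}^--f_J^-\|\le2\delta_n$ for all $k$.
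\item The images of $f_{J_1}^-$, $f_{J_2}^-$ and $f_{J_3}^-$ have no common point.
\end{enumerate}

\emph{Step 1: the construction.} At level $0$ take both maps to be zero. Suppose that (A)--(C) hold at level $n$, and fix a cell $J$ of that level. Write $f^\pm=f_J^\pm$, $x=(f^-,f^+)$ and $\eta=\delta_{n+1}/2$. By (A), $x$ takes values in a finite one-dimensional simplicial complex $T\subset\R^4$. Subdivide $T$ so that its edges have length at most $\eta$.

For $(x',x'')\in\R^2\times\R^2$ and $s\in[0,1]$, let
\[
\Gamma((x',x''),s)=(1-s)x'+sx''.
\]
This map is $1$-Lipschitz in its first argument, and $\Gamma(x,0)=f^-$ and $\Gamma(x,1)=f^+$.

We define continuous maps $\chi:T\to[0,1]$ and $\kappa_0,\kappa_1:T\to T$. At vertices, $\chi=1$, and $\kappa_0$ and $\kappa_1$ are the identity. On an edge, identified affinely with $[0,1]$, they interpolate the following values linearly.
\[
\begin{array}{c|cccccc}
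 &0&1/5&2/5&3/5&4/5&1\\\hline
\chi&1&1&0&0&1&1\\
\kappa_0&0&0&0&1&1&1\\
\kappa_1&0&1/2&1/2&1/2&1/2&1
\end{array}
\]
Both $\kappa_0$ and $\kappa_1$ map each edge into itself. On $\{\chi>0\}$ the values of $\kappa_0$ are vertices, and on $\{\chi<1\}$ the values of $\kappa_1$ are midpoints of edges. On each fifth of an edge, either $\chi$ is constant or both $\kappa_0$ and $\kappa_1$ are constant.

The image of $f^-$ lies in a finite union $\Lambda$ of lines in the plane. Choose $c_1\in\R^2$ with $|c_1|\le\eta$ such that $\Lambda\cap(\Lambda+c_1)$ is finite. Then choose $c_2$ with $|c_2|\le\eta$ such that $\Lambda+c_2$ misses this finite set. In each choice the excluded vectors lie on finitely many lines.

Finally, take $\bar y$ from Lemma~\ref{lem:round} with $\epsilon=\epsilon_{n+1}$, and let $\lambda_k=\theta_{J_k}(\bar y)$. Since $\|\bar y-y\|\le\ell_{n+1}/12$,
\begin{equation}\label{eq:ramp}
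\lambda_k=0\ \text{ on }\{y\le\min J_k+\ell_{n+1}/4\},\qquad
\lambda_k=1\ \text{ on }\{y\ge\max J_k-\ell_{n+1}/4\}.
\end{equation}
Attach the following maps to the children of $J$.
\[
\begin{array}{c|l|l}
k& f_{J_k}^-& f_{J_k}^+\\\hline
1& f^-& f^-+c_1\\
2& f^-+c_1& f^-+c_2\\
3& f^-+c_2& \Gamma(\kappa_0(x),0)\\
4& \Gamma\big(\kappa_0(x),\ \lambda_4\chi(x)\big)& \text{the same map}\\
5& \Gamma(\kappa_0(x),\chi(x))& \Gamma(\kappa_1(x),\chi(x))\\
6& \Gamma\big(\kappa_1(x),\ \chi(x)+\lambda_6(1-\chi(x))\big)& \text{the same map}\\
7& \Gamma(\kappa_1(x),1)& f^+
\end{array}
\]
Rows 4 and 6 together carry out the motion from $f^-$ to $f^+$. Each moves only a part of $T$ that has first been collapsed to finitely many points.

\emph{Step 2: verification.} Every entry of the table is a continuous function of $(x,\bar y)$, so it is $\epsilon_{n+1}$-coherent. In rows 1, 2, 3, 5 and 7, the pair of entries is a function of $x\in T$ that is affine on each fifth of each edge. So these pairs are thin. In row 4, the value lies in $\Gamma(T,0)$ if $\chi(x)=0$, and otherwise on a segment $\Gamma(\{v\}\times[0,1])$ with $v$ a vertex. In row 6, the value lies in $\Gamma(T,1)$ if $\chi(x)=1$, and otherwise on such a segment with $v$ a midpoint. This proves (A) at level $n+1$.

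The two entries of each row differ by at most $2\eta=\delta_{n+1}$, which is (B). For consecutive children of $J$, property (C) follows from the table and \eqref{eq:ramp}. For neighboring cells with different parents, it follows from (C) at level $n$, because $f_{J_7}^+=f_J^+$ and $f_{J'_1}^-=f_{J'}^-$. For $\nu\in\{0,1\}$ and $s\in[0,1]$ we have
\[
|\Gamma(\kappa_\nu(x),s)-f^-|\le\eta+|\Gamma(x,s)-f^-|\le\eta+\delta_n\le2\delta_n,
\]
which gives (D). The choice of $c_1$ and $c_2$ gives (E).

\emph{Step 3: the limit.} Define $p_n:\X\to\R^2$ as follows. At a point where $y=\min J+s\ell_n$, with $J$ of level $n$ and $s\in[0,1]$, set $p_n=(1-s)f_J^-+sf_J^+$. By (C), this map is well defined and continuous. It is also equivariant. By (B) and (D),
\[
\|p_{n+1}-p_n\|\le\delta_{n+1}+2\delta_n+\delta_n\le4\delta_n .
\]
So $p_n$ converges uniformly to a continuous equivariant map $p$, and $\|p-p_n\|\le8\delta_n$. For each cell $J$ of level $n$ it follows that
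\begin{equation}\label{eq:near}
|p-f_J^\pm|\le9\delta_n\qquad\text{on }\{y\in J\}.
\end{equation}

To prove (i), let $t=y_j-y_i>0$, and let $n\ge0$ be least with $\epsilon_{n+1}<t$. We claim that $|p_i(Y)-p_j(Y)|\le18\delta_n$. For $n=0$ this follows from \eqref{eq:near}, since the maps of level $0$ vanish. For $n\ge1$ we have $t\le\epsilon_n$. If $y_i$ and $y_j$ lie in one cell $J$ of level $n$, then $f_J^-(Y,i)=f_J^-(Y,j)$ by (A). Otherwise they lie in consecutive cells $J$ and $J'$, within $\epsilon_n\le\ell_n/4$ of the common endpoint. Then (A) and (C) give $f_J^+(Y,i)=f_J^+(Y,j)=f_{J'}^-(Y,j)$. In both cases \eqref{eq:near} proves the claim. Since $18\delta_n\le\tau(\epsilon_{n+1})\le\tau(t)$, we obtain (i).

To prove (ii), note that $p=f_J^-$ on $\{y=\min J\}$ for every cell $J$, by repeated use of $f_{J_1}^-=f_J^-$. By (E), for each $q$ at least one of the numbers $\min J_1$, $\min J_2$, $\min J_3$ lies outside $y(p^{-1}(q))$. So this set contains no cell, and hence no interval of positive length.
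\end{proof}

We now build the third coordinate. Enumerate all cells as $I_1,I_2,\dots$, and define
\[
G_k=p(\{y\in I_k\}),\qquad h_k(q)=\min\{1,\operatorname{dist}(q,G_k)\},\qquad
\mu_k=2^{-k}\min\{1,\tau(|I_k|/3)\},
\]
where $|I_k|$ is the length of $I_k$. Each $G_k$ is compact and nonempty. The series
\[
v=\sum_{k\ge1}\mu_k\,h_k(p)\,\theta_{I_k}(y)
\]
converges uniformly to a continuous equivariant map $v:\X\to\R$.

Let $t=|y_i-y_j|>0$, and compare the $k$-th term at $(Y,i)$ and at $(Y,j)$. There are three cases.
\begin{itemize}[leftmargin=6mm]
\item If $t\ge|I_k|/3$, the difference is at most $\mu_k\le2^{-k}\tau(t)$.
\item If $\theta_{I_k}(y_i)=\theta_{I_k}(y_j)$, the difference is at most $\mu_k|p_i(Y)-p_j(Y)|\le2^{-k}\tau(t)$.
\item Otherwise, the interval between $y_i$ and $y_j$ meets the middle third of $I_k$ and has length less than $|I_k|/3$. Then $y_i,y_j\in I_k$, so $h_k(p)$ vanishes at both points.
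\end{itemize}
Summing over $k$ gives $|v_i(Y)-v_j(Y)|\le\tau(t)$.

Next, $(p,v)$ determines $y$. Suppose that $\xi,\xi'\in\X$ satisfy $p(\xi)=p(\xi')=q$ and $y(\xi)<y(\xi')$. The set $y(p^{-1}(q))$ is compact and contains no interval of positive length. So it misses some cell $I_k$ that lies strictly between $y(\xi)$ and $y(\xi')$. Then $h_k(q)>0$, and the $k$-th term of $v$ is strictly larger at $\xi'$ than at $\xi$. No term is smaller at $\xi'$, because each $\theta_I$ is nondecreasing. Hence $v(\xi)<v(\xi')$.

Let $U=c\,(p,v)$, where $0<c\le1/2$ is so small that $U$ takes values in $[-1,1]^3$. Then $U$ satisfies the required inequality. By factorization, $y=\rho\circ U$ for a continuous $\rho:\R^3\to\R$.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:seven}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(Sufficiency) The right side of \eqref{eq:main} is continuous, and it is equivariant because the sum is invariant.

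(Necessity) After an affine change of the output, which can be absorbed into $\rho$, we may assume that $\psi$ takes values in $[0,1]^K$. Let $\omega$ be a modulus for the functions $\psi_i$ with respect to the distance $\max_k|z_k-z'_k|$. If $Z'$ is obtained from $Z$ by exchanging $z_i$ and $z_j$, then $\psi_j(Z)=\psi_i(Z')$. Hence
\begin{equation}\label{eq:swap}
|\psi_i(Z)-\psi_j(Z)|\le\omega(|z_i-z_j|).
\end{equation}
Apply Proposition~\ref{prop:lift} with $\tau(t)=(\omega^{-1}(t))^{K^2}$, and put $u=U\circ\psi$. This map is continuous and equivariant, and
\[
\rho(u_i(Z))=\psi_i(Z),\qquad |u_i(Z)-u_j(Z)|\le|z_i-z_j|^{K^2}.
\]
By Proposition~\ref{prop:interp} with $\zeta$ the identity, each of the three coordinates of $u$ is a score for $a_d$. By factorization, the three invariant coefficient vectors are continuous functions of $m(Z)$. Taking them as the rows of $B$ gives \eqref{eq:main}. The function $\rho$ depends only on $K$, $\omega$ and the affine normalization, which proves the claim about families.

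Now let $K\le3$. Let $\mu(Y)$ be the median of $Y$ if $K=3$, and the mean if $K=2$. Extend $\tau$ to an odd homeomorphism of $\R$, and use
\[
U_i(Y)=\big(\mu(Y),\ \tau(y_i-\mu(Y))\big),\qquad \rho(s,t)=s+\tau^{-1}(t)
\]
in place of Proposition~\ref{prop:lift}. For $i\ne j$, the number $\mu(Y)$ lies between $y_i$ and $y_j$. So $|U_i(Y)-U_j(Y)|\le2\tau(|y_i-y_j|)$, and the same argument gives two scores.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seven}]
By \citet{kolmogorov1957}, there are fixed continuous functions $\Xi_1,\dots,\Xi_7:[-1,1]^3\to\R$ such that every continuous function on $[-1,1]^3$ equals $\sum_q\sigma_q\circ\Xi_q$ for some continuous $\sigma_q:\R\to\R$. After adding constants, the $\Xi_q$ have disjoint compact ranges, so the $\sigma_q$ can be merged into one function $\sigma$.

Let $\omega_\Xi$ be a common modulus of the $\Xi_q$. Repeat the previous proof, applying Proposition~\ref{prop:lift} with $\tau(t)=\omega_\Xi^{-1}\big((\omega^{-1}(t))^{K^2}\big)$. Then $|\Xi_q(u_i)-\Xi_q(u_j)|\le|z_i-z_j|^{K^2}$. By Proposition~\ref{prop:interp} and factorization, $\Xi_q(u_i(Z))=\langle a(z_i),b_q(m(Z))\rangle$ for a continuous $b_q$. Writing $\rho=\sum_q\sigma\circ\Xi_q$ on the cube completes the proof.
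\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The plan is to show that, with only two scores, the score vectors of doubled nodes must cover an open set. Splitting a doubled node then forces $\rho$ to rise steeply near every point of that set. The first lemma rules this out.

\begin{lemma}\label{lem:calm}
Let $\rho:\R^r\to\R$ be continuous, and let $O\subset\R^r$ be open and nonempty. There are $q^*\in O$ and $L>0$ such that $\rho(q)-\rho(q^*)\le L|q-q^*|$ whenever $|q-q^*|\le1$.
\end{lemma}

\begin{proof}
Let $O$ contain the closed ball with center $q_0$ and radius $s>0$. Let $N$ be the concentric closed ball of radius $s+1$, and take $L>(\max_N\rho-\min_N\rho)/s$. A maximizer $q^*$ of $\rho(q)-L|q-q_0|$ on $N$ satisfies $|q^*-q_0|<s$, by comparison with $q_0$. If $|q-q^*|\le1$, then $q\in N$, and so $\rho(q)-\rho(q^*)\le L(|q-q_0|-|q^*-q_0|)\le L|q-q^*|$.
\end{proof}

Call a continuous map $V:P\to\R^r$ \emph{stably covering} if there is a nonempty open set that lies in the image of every continuous map $P\to\R^r$ sufficiently close to $V$ in the supremum norm.

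\begin{lemma}\label{lem:square}
Let $I$ and $I'$ be compact intervals of positive length. Let $V:I\times I'\to\R^2$ and $\rho:\R^2\to\R$ be continuous, with $\rho(V(y,s))=y$. Then either $V(y,s)$ is independent of $s$, or $V$ is stably covering.
\end{lemma}

\begin{proof}
Suppose that $V(y_0,s_0)\ne V(y_0,s_1)$ with $s_0<s_1$. By continuity we may take $y_0$ in the interior of $I$. Choose a linear functional $\ell$, a number $c$, and $\beta>0$ such that $[y_0-\beta,y_0+\beta]\subset I$ and
\[
\ell(V(y,s_0))<c<\ell(V(y,s_1))\qquad\text{for }|y-y_0|\le\beta .
\]
Let $P=(y_0-\beta,y_0+\beta)\times(s_0,s_1)$ and $F=(\rho,\ell)$. The straight-line homotopy from $F\circ V$ to $(y,s)\mapsto\big(y,\ c+s-\tfrac{s_0+s_1}2\big)$ avoids $(y_0,c)$ on $\partial P$. Hence $\deg(F\circ V,P,(y_0,c))=1$.

The product formula for the Brouwer degree~\citep[Theorem 5.1]{deimling1985} states that this degree equals $\sum_{N}\deg(V,P,N)\deg(F,N,(y_0,c))$, where $N$ runs over the bounded components of $\R^2\setminus V(\partial P)$. So $\deg(V,P,N)\ne0$ for some $N$. Let $O$ be an open disc whose closure lies in $N$. If $\|V'-V\|<\operatorname{dist}(O,V(\partial P))$, then $V'$ has the same nonzero degree at every point of $O$. Thus $O\subset V'(P)$.
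\end{proof}

Our operators depend only on the first coordinate of each feature. By restricting a representation to features in $[0,1]\times\{0\}^{d-1}$, we may assume that $d=1$. Given a representation, write $u_i(Z)=B(Z)a(z_i)$ for the score vector of node $i$. Since $B$ is bounded,
\begin{equation}\label{eq:close}
|u_i(Z)-u_j(Z)|\le C\,|a(z_i)-a(z_j)|.
\end{equation}

\begin{proof}[Proof of part (a)]
Let $\omega_a$ be a modulus of $a$, and let $\varsigma$ be the odd function that equals $\sqrt{\omega_a}$ on $[0,\infty)$. It is continuous and increasing, and $\omega_a(t)=o(\varsigma(t))$ as $t\downarrow0$. The potential
\[
g(Z)=\tfrac12\sum_iz_i^2+\sum_{i<j}\int_0^{z_i-z_j}\varsigma(t)\,dt
\]
is convex, continuously differentiable and invariant. Its gradient is $\psi_i(Z)=z_i+\sum_j\varsigma(z_i-z_j)$. Suppose that $\psi$ has an $r$-score representation with node map $a$.

\emph{Splitting a doubled node.} Consider a continuous family of inputs with $z_1=z_2\in(0,1)$, indexed by a compact set. We claim that $u_1$, as a function of the parameter, is not stably covering.

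Suppose it is, and take $q^*$ and $L$ from Lemma~\ref{lem:calm} for the covered open set. Replace $z_2$ by $z_1+t$ throughout the family. As $t\downarrow0$, the resulting change in $u_1$ tends to zero uniformly. So for every small $t>0$, some member of the new family has $u_1=q^*$. For this member, monotonicity of $\varsigma$ and \eqref{eq:close} give
\[
\varsigma(t)\le\psi_2-\psi_1=\rho(u_2)-\rho(q^*)\le LC\,\omega_a(t).
\]
This is false for small $t$, which proves the claim.

\emph{One score.} On the inputs $(z,\dots,z)$ with $z\in[\frac14,\frac34]$ we have $\rho(u_1)=z$. If $r=1$, then $u_1$ is a nonconstant real function of $z$. It is stably covering by the intermediate value theorem, which contradicts the claim.

\emph{Two scores.} Let $K\ge4$ and $r=2$. Put $\gamma(z)=z+(K-4)\varsigma(z)$, an increasing homeomorphism of $\R$. On the input $(z,z,z-h,z-h,0,\dots,0)$ we have $\psi_1=\gamma(z)+2\varsigma(h)$. Let $I=\gamma([\frac13,\frac23])$ and $z(y,h)=\gamma^{-1}(y-2\varsigma(h))$. Choose $h_0>0$ so small that $z(y,h)$ and $z(y,h)-h$ lie in $[\frac14,\frac34]$ for all $y\in I$ and $|h|\le h_0$. Let $V(y,h)$ be the value of $u_1$ on this input with $z=z(y,h)$. Then $\rho(V(y,h))=y$. By the claim and Lemma~\ref{lem:square}, $V(y,h)=v(y)$ for some continuous map $v:I\to\R^2$.

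Fix $0<h\le h_0$. For $y\in I$, let $z=z(y,-h)$, and consider the input $(z,z,z+h,z+h,0,\dots,0)$. Node 1 has score vector $V(y,-h)=v(y)$. Node 3 has output
\[
y^+=\gamma(z+h)+2\varsigma(h)=y+\gamma(z+h)-\gamma(z)+4\varsigma(h).
\]
If $y^+\in I$, then by equivariance node 3 has score vector $V(y^+,h)=v(y^+)$. In that case \eqref{eq:close} gives $|v(y^+)-v(y)|\le C\omega_a(h)$.

The increment $y^+-y$ is at least $4\varsigma(h)$, and it tends to zero with $h$, uniformly in $y$. Start at $\min I$ and repeat the step $y\mapsto y^+$ as long as it stays in $I$. There are at most $|I|/(4\varsigma(h))$ steps, so $v$ moves by at most $C|I|\,\omega_a(h)/(4\varsigma(h))$. As $h\downarrow0$, this bound tends to zero and the last point tends to $\max I$. Hence $v(\min I)=v(\max I)$, which contradicts $\rho(v(y))=y$.
\end{proof}

\begin{proof}[Proof of part (b)]
Now let $\varsigma$ be the odd function on $[-1,1]$ with $\varsigma(t)=1/(1-\log t)$ for $t>0$. It is continuous and increasing. Let $w:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[\frac13,\frac23]$ and to $0$ outside $(\frac14,\frac34)$. Define the continuous equivariant operator
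\[
\psi_i(Z)=\min_jz_j+\big(\max_jz_j\big)\sum_jw(z_j)\,\varsigma(z_i-z_j).
\]
Suppose that it has a $2$-score representation with some node map $a:[0,1]\to\R^R$.

For every interval $H\subset[0,1]$ of positive length,
\begin{equation}\label{eq:pigeon}
\inf\Big\{\frac{|a(z')-a(z)|}{\varsigma(z'-z)}\ :\ z,z'\in H,\ z<z'\Big\}=0 .
\end{equation}
Indeed, we may assume that $H$ is closed. Take $N^R+1$ equally spaced points spanning $H$, and cut a cube containing the image of $a$ into $N^R$ equal cubes. Two of the points have images at distance $O(1/N)$. For these two points the denominator is at least $\varsigma(|H|N^{-R})$, which has order $1/\log N$.

Fix $z<z'$ in $(\frac13,\frac23)$, and put $\epsilon=2\varsigma(z'-z)$ and $\delta=C|a(z')-a(z)|$. By \eqref{eq:pigeon} we can make $\epsilon$ and $\delta/\epsilon$ as small as we like, and we assume $\epsilon\le\frac1{48}$. Consider the inputs
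\[
(z,z,z',z',\vartheta,s,\dots,s),\qquad \vartheta\in[0,\tfrac14],\quad s\in[\tfrac34,1],
\]
where $s$ occurs $K-5\ge1$ times. On them, $\psi_1=\vartheta-s\epsilon$ and $\psi_3=\vartheta+s\epsilon$. For $y\in I=[\frac1{12},\frac16]$, let $V^-(y,s)$ be $u_1$ at $\vartheta=y+s\epsilon$, and let $V^+(y,s)$ be $u_3$ at $\vartheta=y-s\epsilon$. Then $\rho(V^\pm(y,s))=y$.

Suppose that both maps are independent of $s$, and write them as $v^\pm(y)$. By \eqref{eq:close},
\[
|v^+(y+2s\epsilon)-v^-(y)|\le\delta\qquad\text{whenever } y,\ y+2s\epsilon\in I .
\]
Use this at $(y,1)$ and at $(y+\frac\epsilon2,\frac34)$. It gives $|v^-(y+\frac\epsilon2)-v^-(y)|\le2\delta$ whenever $y,y+2\epsilon\in I$. Iterating from $\min I$, we find two score vectors at distance at most $4|I|\delta/\epsilon$ whose values under $\rho$ differ by at least $|I|-2\epsilon\ge\frac1{24}$. For small $\delta/\epsilon$ this contradicts the uniform continuity of $\rho$ on the compact set of all score vectors. By Lemma~\ref{lem:square}, we can therefore fix $z$ and $z'$ so that one of $V^-$ and $V^+$ is stably covering.

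Let $z^*\in\{z,z'\}$ be the position of the corresponding doubled node. Take $q^*$ and $L$ from Lemma~\ref{lem:calm} for the covered open set. By \eqref{eq:pigeon} there are points $t_n<t'_n$, both tending to $z^*$, with $|a(t_n')-a(t_n)|=o(\varsigma(t'_n-t_n))$. In the family that defines the stably covering map, replace the two copies of $z^*$ by $t_n$ and $t_n'$, and leave all other entries unchanged.

The score vector of the node at $t_n$ converges uniformly to the stably covering map. So for every large $n$, it equals $q^*$ at some parameter. At that parameter, the output at $t_n'$ exceeds the output at $t_n$ by at least $2s\,\varsigma(t_n'-t_n)\ge\varsigma(t_n'-t_n)$. Hence $\varsigma(t_n'-t_n)\le LC|a(t_n')-a(t_n)|$ for all large $n$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:concat}}

Let $k=\lfloor K/2\rfloor$ and $\psi_i(Z)=\sum_{l=1}^kz_i^{\,l-1}\sum_jz_j^{\,l}$. Fix $z_{k+1},\dots,z_K$ at distinct points, and let the other entries range over the open set $0<z_1<\dots<z_k<1$.

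The vector $b(Z)$ determines the outputs at the $K-k\ge k$ fixed nodes. These are values of a polynomial of degree less than $k$, whose coefficients are the first $k$ power sums of $Z$. So $b(Z)$ determines these power sums, and hence the first $k$ power sums of $z_1,\dots,z_k$. By Newton's identities it determines $z_1,\dots,z_k$. Thus $b$ is continuous and injective on an open subset of $\R^k$, and invariance of domain gives $n\ge k$.\qed

\subsection{Proof of Theorem~\ref{thm:holder}}

Put $\gamma=\alpha/K^2\le\frac14$ and $n=\lceil4/\gamma\rceil$. Define a continuous curve $E:[0,1]\to\mathbb{C}^n$ by
\[
E_\nu(t)=\sum_{k\ge0,\ k\equiv\nu\ (\mathrm{mod}\ n)}2^{-\gamma k}\exp(\mathrm{i}\,2^kt),\qquad \nu=0,\dots,n-1 .
\]
We claim that $|E(s)-E(t)|\ge\frac14|s-t|^\gamma$. Let $h=|s-t|>0$. Choose $k\ge0$ with $\frac12<2^kh\le1$, and let $\nu\equiv k\pmod n$. In $E_\nu(s)-E_\nu(t)$, the term of index $k$ has absolute value at least $2\sin(\frac14)\,2^{-\gamma k}\ge0.49\cdot2^{-\gamma k}$. The terms of larger index and of smaller index contribute at most
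\[
2^{-\gamma k}\cdot2\sum_{j\ge1}2^{-\gamma nj}\le\tfrac2{15}\,2^{-\gamma k}
\qquad\text{and}\qquad
2^{-\gamma k}\sum_{j\ge1}2^{-(1-\gamma)nj}\le\tfrac1{15}\,2^{-\gamma k},
\]
respectively. Since $2^{-k}\ge h$, the claim follows.

Apply $E$ to each coordinate to obtain a continuous map $\zeta:\Omega\to\R^D$ with $D=2nd$ and $|\zeta(z)-\zeta(z')|\ge\frac14(|z-z'|/\sqrt d)^\gamma$. If $\psi$ is $\alpha$-H\"older and equivariant, the exchange argument of \eqref{eq:swap} gives
\[
|\psi_i(Z)-\psi_j(Z)|\le C|z_i-z_j|^\alpha\le C'|\zeta(z_i)-\zeta(z_j)|^{K^2}.
\]
By Proposition~\ref{prop:interp}, $\psi$ is a score for $a=a_D\circ\zeta$. By factorization, its coefficient vector is a continuous function of $m(Z)$. Finally, $R\le2K^2d\,\lceil4K^2/\alpha\rceil\le10K^4d/\alpha$.\qed

\end{document}
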